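# Fenchel Duality in Abstract Image Lattices and a Characterization of Asplund Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Löhne and Tammer based duality in vector optimization on a complete lattice, but proved strong duality by means of support functions. We determine what the lattice structure yields by itself. We admit every complete lattice-ordered conlinear space in which addition distributes over infima, averaging does not increase an element, and an Archimedean unit is given. Such a lattice need not have any linear scalarization. For convex problems with constraint values in a bounded convex set and multipliers in a weak\* compact convex set, we compute the worst duality gap over all these lattices exactly: it is a dentability modulus. It follows that, for bounded constraint values and under a Slater-type condition, strong duality holds in all these lattices if and only if the constraint space is an Asplund space. Without boundedness, we classify the completions of an ordered Banach space with solid cone in which the Slater-type condition implies strong duality.

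## 1 Introduction

A duality theorem equates an infimum with a supremum. For a vector-valued objective one must first decide where these are to be taken. Löhne and Tammer [15] proposed to embed the image space into a complete lattice with an addition and a multiplication by nonnegative numbers, and to repeat the scalar theory there. In the lattice of self-infimal subsets of $\mathbb R^q$ they obtained a Fenchel duality theorem of exactly the scalar form. Its dual variables are ordinary functionals $u^*$, acting through $u\mapsto\langle u^*,u\rangle c$ for a fixed direction $c$.

The statement of that theorem uses only the lattice. The proof leaves it: support functions turn the problem into a family of real-valued problems, and the scalar theorem is applied to each of them. This raises three questions about the approach itself.

- Is strong duality a consequence of the lattice structure, or of the scalarizations that one particular lattice happens to have?
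- In [15] the passage to infinite dimensions is expected to need only small changes. Is this true of the approach in general?
- An ordered vector space can be embedded into many complete lattices. Which of them support the theorem?

Earlier work falls into three groups.

The first concerns lattices of upper closed subsets of a locally convex space; see Hamel [9], Löhne [14], Hamel and Löhne [11], Hernández et al. [13] and the survey [10]. Related set-valued duals go back to Tanino [21] and others. Strong duality is obtained there by separation in the underlying space.

The second concerns order complete vector lattices (Zowe [22], Pallaschke and Rolewicz [17]) and spaces of random variables (Filipović, Kupper and Vogelpoth [5], Drapeau, Jamneshan and Kupper [4]). The dual variables are operators or random functionals, and the proofs use vector-valued or conditional Hahn–Banach theorems.

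The third is axiomatic. Conlinear spaces are due to Hamel [8]. Hamel and Schrage [12] and Schrage [19] point out that residuated conlinear lattices have enough structure to define convexity and conjugates. We know of no strong duality theorem at this level. Sandwich theorems for ordered cones [6] supply additive monotone functionals, but these need not commute with the infinite infima which define a dual objective function.

We work with all conlinear lattices that satisfy three axioms, and call them *image lattices* (Definition 3.1). They include the lattices of the first two groups. Our results for convex problems are as follows.

1. Let the constraint values lie in a bounded convex set $B$ and the multipliers in a weak\* compact convex set $K$. The worst minimax gap over all image lattices equals an explicit number $\rho(B,K)$, defined by slices of subsets of $K$ (Theorems 4.1 and 4.3).
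2. Assume bounded constraint values and a Slater-type condition. Then strong duality holds in every image lattice if and only if the constraint space is an Asplund space (Theorems 5.2 and 7.1). In every other Banach space it fails for a linear problem with random objective, and there is an image lattice in which even operator multipliers leave a gap.
3. Without boundedness, consider the completions of an ordered Banach space with solid cone. The Slater-type condition implies strong duality for all problems in such a completion if and only if its nonempty convex members are intersections of halfspaces belonging to the completion (Theorem 6.2).

Thus bounded duality in finite-dimensional or reflexive spaces is a property of the lattice axioms alone. For completions, duality without boundedness is equivalent to scalarizability. The theorem of [15] follows from the first result and an order-theoretic compactness property, without support functions of the image sets (Theorem 6.1).

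The main proof uses several known ideas. We compare a lattice element with the dual value by the nonlinear functional of Gerth and Weidner [7]. We choose the multiplier as an approximate gradient of the resulting potential, in the spirit of Blackwell's approachability argument [1]. The tool for finding it is a slicing argument from the theory of Asplund spaces [16, 18]. For linear maps into $L^\infty$, the connection with the Radon–Nikodým property used in Section 7 is classical; compare Stegall [20].

Section 2 collects facts on slices, and Section 3 introduces image lattices. The worst gap is computed in Section 4 and applied to Lagrange and Fenchel duality in Section 5. Section 6 treats unbounded problems. In Section 7, linear problems complete the characterization of Asplund spaces.

## 2 Preliminaries

**Definition 2.1 ([8])** A *partially ordered conlinear space* is a commutative monoid $(Y,+)$ with neutral element $\theta$, together with a multiplication by nonnegative reals and a partial order. The order is preserved by both operations, and
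$$\alpha(\beta y)=(\alpha\beta)y,\qquad 1y=y,\qquad 0y=\theta,\qquad \alpha(y+y')=\alpha y+\alpha y'.$$

A function $F$ from a convex subset $X$ of a real linear space into $Y$ is *convex* if
$$F(\lambda x+(1-\lambda)x')\le\lambda F(x)+(1-\lambda)F(x')\qquad(x,x'\in X,\ 0<\lambda<1).$$
In $\overline{\mathbb R}$ we use the inf-addition, $(+\infty)+(-\infty)=+\infty$.

Throughout, $U$ is a real Banach space with closed unit ball $\mathbb B_U$ and dual $U^*$. For $K\subseteq U^*$ we put $\sigma_K(u):=\sup_{k\in K}\langle k,u\rangle$. A *slice* of $\Omega\subseteq U^*$ is a nonempty set of the form
$$\{\omega\in\Omega\mid\langle\omega,e\rangle>\alpha\},\qquad e\in U,\ \alpha\in\mathbb R .$$

The space $U$ is an *Asplund space* if every continuous convex function on an open convex subset is Fréchet differentiable on a dense $G_\delta$ subset. Reflexive spaces and $c_0$ are Asplund spaces, whereas $\ell_1$, $L^1[0,1]$, $L^\infty[0,1]$ and $C[0,1]$ are not. We use the following known results.

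**Theorem 2.2**

(i) *$U$ is an Asplund space if and only if every nonempty bounded subset of $U^*$ has slices of arbitrarily small diameter* ([16], [18, Theorem 2.32]).

(ii) *If $U$ is not an Asplund space, there is a bounded operator $\Lambda:L^1[0,1]\to U^*$ that is not of the form $\Lambda\xi=\int\xi\gamma$ with a bounded, strongly measurable $\gamma:[0,1]\to U^*$* ([18, Theorem 5.7] and [3, Theorem III.1.5, Corollary V.3.8]).

(iii) *Every relatively weakly compact subset of $U$ lies in $J(\mathbb B_E)$ for some reflexive space $E$ and some bounded operator $J:E\to U$* ([2]).

**Definition 2.3** Let $B\subseteq U$ be nonempty, bounded and convex, and let $K\subseteq U^*$ be nonempty, weak\* compact and convex. We set
$$\rho(B,K):=\sup_{\emptyset\ne\Omega\subseteq K}\ \ \inf_{S\text{ slice of }\Omega}\ \ \inf_{k\in K}\ \ \sup_{\omega\in S,\ u\in B}\langle\omega-k,u\rangle .$$

This number is finite. It is also nonnegative: fix $u\in B$ and let $\Omega$ consist of one maximizer of $\langle\cdot,u\rangle$ over $K$.

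**Proposition 2.4** *If $U$ is an Asplund space, or if $B$ is the convex hull of a relatively weakly compact set, then $\rho(B,K)=0$.*

*Proof.* In the first case take a slice $S$ of small diameter and any $k\in S$.

In the second case $B\subseteq J(\mathbb B_E)$ as in Theorem 2.2 (iii). The set $J^*\Omega\subseteq E^*$ has a slice of diameter less than $\varepsilon$, determined by some $e\in E$. Its preimage $S$ in $\Omega$ is a slice determined by $Je$. For $\omega,k\in S$ and $u\in B$ we get $\langle\omega-k,u\rangle\le\|J^*\omega-J^*k\|<\varepsilon$. $\square$

The next lemma is a standard step in the theory of monotone operators; compare [18, Chapter 2].

**Lemma 2.5** *Let $\psi:U\to\mathbb R$ be convex and Lipschitz, let $V\subseteq U$ be open, and let $S$ be a slice of $\partial\psi(V)$. Then $\partial\psi(V')\subseteq S$ for some nonempty open set $V'\subseteq V$.*

*Proof.* Let $S$ be given by $e$ and $\alpha$, and let $\kappa$ be a Lipschitz constant of $\psi$. Choose $v_0\in V$, $\omega_0\in\partial\psi(v_0)\cap S$ and $s>0$ with $v_1:=v_0+se\in V$. For $\omega\in\partial\psi(v)$, monotonicity gives $\langle\omega-\omega_0,v-v_0\rangle\ge0$. Hence
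$$s\langle\omega-\omega_0,e\rangle\ge-2\kappa\|v-v_1\|.$$
Since $\langle\omega_0,e\rangle>\alpha$, a small ball around $v_1$ can be taken as $V'$. $\square$

## 3 Image lattices and completions of ordered vector spaces

**Definition 3.1** An *image lattice* is a partially ordered conlinear space $Y$ which is a complete lattice, together with elements $tc\in Y$ ($t\in\mathbb R$), such that:

(L1) $y+\inf_i y_i=\inf_i(y+y_i)$ for every $y$ and every family $(y_i)$, including the empty one;

(L2) $\lambda y+(1-\lambda)y\le y$ for every $y$ and $0<\lambda<1$;

(L3) $sc+tc=(s+t)c$, $\ \alpha(tc)=(\alpha t)c$ for $\alpha\ge0$, and $\inf_{t>0}tc=\theta$.

An element $a\in Y$ is called *finite* if $y=\inf_{t\in\mathbb R}\big(y\vee(a+tc)\big)$ for all $y\in Y$.

Axiom (L1) is the usual condition of inf-residuation [10, 12]. Axiom (L2) is the abstract form of the inclusion $M\subseteq\lambda M+(1-\lambda)M$ for sets. By (L3), the map $t\mapsto tc$ is increasing.

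Multiplication by $\alpha>0$ is an order automorphism, so it commutes with infima. Together with (L1) this gives, for $0<\lambda<1$,
$$\lambda\inf_i y_i+(1-\lambda)\inf_j y_j'=\inf_{i,j}\big(\lambda y_i+(1-\lambda)y_j'\big).\tag{1}$$

For $y,z\in Y$ we define
$$\tau_z(y):=\inf\{t\in\mathbb R\mid y\le z+tc\}\in\overline{\mathbb R}.$$

**Lemma 3.2** *For real $t$ we have $\tau_z(y)\le t$ if and only if $y\le z+tc$. If $\Phi:U\to Y$ is convex, then $\tau_z\circ\Phi$ is convex.*

*Proof.* By (L1) and (L3), $\inf_{s>t}(z+sc)=z+tc$. This proves the first assertion. If $\Phi(v)\le z+tc$ and $\Phi(v')\le z+t'c$, then (L2) yields
$$\Phi(\lambda v+(1-\lambda)v')\le z+(\lambda t+(1-\lambda)t')c .\qquad\square$$

The examples from vector optimization have a common form. Let $Z$ be a topological vector space, $C\subsetneq Z$ a closed convex cone, and $c\in C$.

**Definition 3.3** A *completion* of $(Z,C)$ is a family $\mathcal L$ of closed sets $M\subseteq Z$ with $M+C=M$. It is required to contain $C$ and $Z$, and to be stable under intersections, translations and multiplication by positive numbers.

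Let $\mathrm h(M)$ be the smallest member containing a set $M\subseteq Z$. We order $\mathcal L$ by $\supseteq$, take $\mathrm h(M+N)$ as the sum of $M$ and $N$, and put $0M:=C$. The element "$tc$" is the set $tc+C$. Suprema are intersections, and infima are hulls of unions.

**Proposition 3.4** *Every completion is an image lattice. If $c\in\operatorname{int}C$, its finite elements are exactly the nonempty members.*

*Proof.* The hull commutes with translations and with positive multiples. For $m\in M$ we therefore have $m+\mathrm h(N)=\mathrm h(m+N)\subseteq\mathrm h(M+N)$, and so
$$\mathrm h(M+\mathrm h(N))=\mathrm h(M+N).$$
This gives associativity and (L1). The other conlinear axioms and (L2) are immediate, and (L3) follows because members are closed.

Let $c\in\operatorname{int}C$. If $M\ne\emptyset$, then $\bigcup_t(M+tc)=Z$, so $M$ is finite. The empty set is not finite. $\square$

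**Example 3.5** The following are image lattices.

(a) The family $\mathcal F$ of all closed upper sets. For $Z=\mathbb R^q$ and $c\in\operatorname{int}C$, it is isomorphic to the lattice $\mathcal I$ of self-infimal sets [15, Proposition 3.3]. The closed convex upper sets form another completion.

(b) The family $\mathcal M$ of all intersections of translates of $C$. This is the Dedekind–MacNeille completion. For $C=\mathbb R^q_+$ its infimum is the utopia point.

(c) The closed upper subsets of $Z=L^0([0,1],\mathbb R^q)$, for the componentwise order, that are stable under pasting along measurable sets. These represent random upper sets.

(d) Every order complete vector lattice with $\pm\infty$ adjoined, for any $c\ge0$.

(e) The space $\overline L^0$ of measurable functions $[0,1]\to\overline{\mathbb R}$ modulo null sets, with essential infima and $c=1$. Its finite elements are the functions that are less than $+\infty$ almost everywhere.

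**Remark 3.6** The proof in [15] uses the maps $\chi(M)=\inf_{y\in M}\langle w,y\rangle$. They preserve sums and all infima, and they satisfy $\chi(tc)=t$ when $\langle w,c\rangle=1$.

No map with these properties exists on $\overline L^0$. For disjoint sets $E,E'$, one of $\chi(1_E)$ and $\chi(1_{E'})$ would vanish. Repeated bisection would then give decreasing intervals $E_n$ with $\chi(1_{E_n})=1$, although $\inf_n1_{E_n}=0$.

## 4 The duality gap for a bounded set of multipliers

Let $B$ and $K$ be as in Definition 2.3. The data of a problem consist of an image lattice $Y$, a convex set $X$, a convex function $F:X\to Y$, and a map $g:X\to B$ such that $\langle k,g(\cdot)\rangle$ is convex for every $k\in K$.

The dual objective function is
$$d(k):=\inf_{x\in X}\big(F(x)+\langle k,g(x)\rangle c\big).$$
The upper and lower values of the Lagrangian over $X\times K$ are
$$P:=\inf_{x\in X}\big(F(x)+\sigma_K(g(x))\,c\big),\qquad D:=\sup_{k\in K}d(k).$$

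**Theorem 4.1** *For all such data, $\;D\le P\le D+\rho(B,K)\,c$.*

*Proof.* The first inequality is clear. Put $\kappa:=\sup_{k\in K}\|k\|$ and
$$\Phi(v):=\inf_{x\in X}\big(F(x)+\sigma_K(g(x)+v)\,c\big),\qquad\psi(v):=\tau_D(\Phi(v)).$$
Since $\Phi(0)=P$, we have to show that $\psi(0)\le\rho(B,K)$.

(i) *Properties of $\psi$.* The real function $(x,v)\mapsto\sigma_K(g(x)+v)$ is convex. Hence $\Phi$ is convex by (1), and $\psi$ is convex by Lemma 3.2. Moreover,
$$\Phi(-g(x))\le F(x)\qquad(x\in X).\tag{2}$$
Sublinearity of $\sigma_K$ gives $\Phi(v')\le\Phi(v)+\sigma_K(v'-v)c$, and therefore
$$\psi(v')\le\psi(v)+\sigma_K(v'-v).\tag{3}$$

Fix $k_0\in K$. The number $\beta:=\sup_{u\in B}(\sigma_K(u)-\langle k_0,u\rangle)$ is finite, and $P\le d(k_0)+\beta c\le D+\beta c$. Thus $\psi(0)<+\infty$.

If $\psi(0)=-\infty$, there is nothing to prove. Otherwise (3) shows that $\psi$ is real-valued and $\kappa$-Lipschitz. Every subgradient $\omega$ of $\psi$ satisfies $\langle\omega,\cdot\rangle\le\sigma_K$ by (3), and so belongs to $K$.

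(ii) *Choice of a multiplier.* Let $\rho'>\rho(B,K)$ and $\varepsilon>0$, and let $V$ be the open ball of radius $\varepsilon$ around $0$. We apply Definition 2.3 to $\Omega=\partial\psi(V)$. This yields a slice $S$ of $\Omega$ and some $k\in K$ with
$$\langle\omega,u\rangle\le\langle k,u\rangle+\rho'\qquad(\omega\in S,\ u\in B).\tag{4}$$
By Lemma 2.5 there is a nonempty open set $V'\subseteq V$ with $\partial\psi(V')\subseteq S$.

Fix $v\in V'$. As $B$ is bounded, there is one $\lambda\in(0,1)$ such that
$$v_x:=v+\frac{\lambda}{1-\lambda}\big(v+g(x)\big)\in V'\qquad\text{for all }x\in X.$$
For $\omega\in\partial\psi(v_x)$ we have $\psi(v_x)\le\psi(v)+\langle\omega,v_x-v\rangle$. Since $\omega\in S$, inequality (4) gives
$$(1-\lambda)\psi(v_x)\le\lambda\langle k,g(x)\rangle+t,\qquad\text{where }t:=(1-\lambda)\psi(v)+\lambda(\rho'+\kappa\varepsilon).\tag{5}$$
Neither $\lambda$ nor $t$ depends on $x$.

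(iii) *Return to the lattice.* We have $v=\lambda(-g(x))+(1-\lambda)v_x$. Convexity of $\Phi$, together with (2), Lemma 3.2 and (5), yields
$$\begin{aligned}\Phi(v)&\le\lambda F(x)+(1-\lambda)\big(D+\psi(v_x)c\big)\\&\le\lambda\big(F(x)+\langle k,g(x)\rangle c\big)+(1-\lambda)D+tc\end{aligned}$$
for every $x\in X$. We take the infimum over $x$. By (L1), the inequality $d(k)\le D$, and (L2),
$$\Phi(v)\le\lambda d(k)+(1-\lambda)D+tc\le D+tc .$$

This says that $\psi(v)\le t$, that is, $\psi(v)\le\rho'+\kappa\varepsilon$. Hence $\psi(0)\le\rho'+2\kappa\varepsilon$. Letting $\varepsilon\downarrow0$ and $\rho'\downarrow\rho(B,K)$ completes the proof. $\square$

To show that the bound is exact, we attach a linear problem to each nonempty bounded set $\Omega\subseteq U^*$. We regard $z=(e,t)\in Z:=U\times\mathbb R$ as the affine function $z(\omega)=\langle\omega,e\rangle+t$ and set
$$C:=\{z\in Z\mid z(\omega)\ge0\text{ for all }\omega\in\Omega\},\qquad c:=(0,1)\in\operatorname{int}C.$$
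Let $\mathcal M_\Omega$ be the completion of Example 3.5 (b). On a convex set $X\subseteq U$ consider
$$F(x):=(-x,0)+C\in\mathcal M_\Omega,\qquad g(x):=x.\tag{6}$$

**Lemma 4.2** *Let $k\in U^*$ and $\delta\in\mathbb R$. Suppose that $\sup_{\omega\in S,\,x\in X}\langle\omega-k,x\rangle>\delta$ for every slice $S$ of $\Omega$. Then $d(k)\le(-\delta)c$ for the data (6).*

*Proof.* The set $d(k)$ is the intersection of all translates $z+C$ that contain the points $(-x,\langle k,x\rangle)$, $x\in X$. This condition on $z$ means
$$z(\omega)\le\langle k-\omega,x\rangle\qquad(\omega\in\Omega,\ x\in X).$$
If $S:=\{\omega\in\Omega\mid z(\omega)>-\delta\}$ were nonempty, it would be a slice with $\langle\omega-k,x\rangle<\delta$ on $S\times X$. This is excluded. So $z\le-\delta$ on $\Omega$, which means $-\delta c\in z+C$. It follows that $d(k)\supseteq-\delta c+C$. $\square$

**Theorem 4.3** *The number $\rho(B,K)$ is the smallest real $t$ such that $P\le D+tc$ holds for all data. This remains true if only the linear problems (6) are admitted.*

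*Proof.* Let $\delta<\rho(B,K)$. By Definition 2.3 there is a set $\Omega\subseteq K$ for which Lemma 4.2 applies with $X=B$ and every $k\in K$. Hence $D\le(-\delta)c$.

Since $\Omega\subseteq K$, we have $(-x,\sigma_K(x))\in C$ for all $x$, so $P\ge\theta$. Thus $P\le D+tc$ implies $t\ge\delta$. Theorem 4.1 gives the converse. $\square$

## 5 Lagrange and Fenchel duality for lattice-valued problems

Let $Y$ be an image lattice, $X$ a convex set, and $F:X\to Y$ convex. Let $Q\subseteq U$ be a closed convex cone and $Q^+:=\{k\in U^*\mid\langle k,\cdot\rangle\ge0\text{ on }Q\}$. Let $g:X\to U$ be $Q$-convex, that is,
$$\lambda g(x)+(1-\lambda)g(x')-g(\lambda x+(1-\lambda)x')\in Q.$$
We call such data a *convex problem* and consider the pair

$$\text{(P)}\qquad\bar p:=\inf\{F(x)\mid x\in X,\ g(x)\in-Q\},$$

$$\text{(D)}\qquad\bar d:=\sup_{k\in Q^+}d(k).$$

Equality constraints correspond to $Q=\{0\}$. Weak duality, $\bar d\le\bar p$, is immediate. By (1), the value function
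$$\phi(v):=\inf\{F(x)\mid x\in X,\ g(x)+v\in-Q\}$$
is convex, and $\phi(0)=\bar p$. Our constraint qualification is:

(CQ) There are $r>0$ and a finite element $a\in Y$ such that $\phi(v)\le a$ whenever $\|v\|\le r$.

It holds, for instance, if $F(x_0)$ is finite at a point with $g(x_0)\in-\operatorname{int}Q$.

For $L>0$ put $K_L:=\{k\in Q^+\mid\|k\|\le L\}$. Then $\sigma_{K_L}(u)=L\operatorname{dist}(u,-Q)$. So the upper value from Section 4 is the value of a penalized problem,
$$p_L:=\inf_{x\in X}\big(F(x)+L\operatorname{dist}(g(x),-Q)\,c\big).$$
We need a lattice version of the exact penalty argument.

**Lemma 5.1** *Let $g(X)$ be bounded. Let $z\in Y$ and $n,r>0$ satisfy $\phi(v)\le z+nc$ for $\|v\|\le r$. If $p_L\le z$ for $L=2n/r$, then $\bar p\le z$.*

*Proof.* Suppose that $s:=\tau_z(\bar p)>0$. Note that $s\le n$. Convexity of $\phi$ along rays from $0$ and (L2) give
$$\phi(v)\le z+\big(s+n\|v\|/r\big)c\qquad(\|v\|\le r).$$

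For each $x\in X$ choose $u_x$ with $g(x)-u_x\in-Q$ and $\|u_x\|\le2\operatorname{dist}(g(x),-Q)$. Then $\phi(-u_x)\le F(x)$. The points $u_x$ form a bounded set, so there is $\lambda\in(0,1)$ such that all $v_x:=\frac{\lambda}{1-\lambda}u_x$ have norm at most $r$. From $0=\lambda(-u_x)+(1-\lambda)v_x$ we obtain
$$\bar p\le\lambda\big(F(x)+L\operatorname{dist}(g(x),-Q)\,c\big)+(1-\lambda)z+(1-\lambda)s\,c .$$
Taking the infimum over $x$ and using $p_L\le z$ and (L2), we find $\bar p\le z+(1-\lambda)s\,c$. This contradicts the definition of $s$. $\square$

**Theorem 5.2** *Consider a convex problem in an arbitrary image lattice. Assume that $U$ is an Asplund space and $g(X)$ is bounded, or that $g(X)$ is relatively weakly compact. Then*
$$\bar d=\sup_{L>0}p_L .$$
*If in addition (CQ) holds, then $\bar d=\bar p$.*

*Proof.* We may assume $X\neq\emptyset$. Theorem 4.1 and Proposition 2.4, with $B=\operatorname{conv}g(X)$, give $\sup_{k\in K_L}d(k)=p_L$. The first formula follows by taking the supremum over $L$.

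Assume (CQ). For $n>0$, Lemma 5.1 applies to $z:=\bar d\vee(a+(-n)c)$, so $\bar p\le\bar d\vee(a+(-n)c)$. Since $a$ is finite, the infimum of the right-hand side over $n$ is $\bar d$. $\square$

**Corollary 5.3 (Fenchel duality)** *Let $U$ be an Asplund space and $Y$ an image lattice. Let $X_1$ be a convex subset of a linear space $E$, let $X_2\subseteq U$ be convex, and let $A:E\to U$ be linear with $X_2-AX_1$ bounded. Let $f:X_1\to Y$ and $h:X_2\to Y$ be convex, and extend them by $+\infty$. Suppose that $\inf_x(f(x)+h(Ax+v))$ has a finite upper bound on a neighbourhood of $v=0$. Then*
$$\inf_x\big(f(x)+h(Ax)\big)=\sup_{u^*\in U^*}\Big(\inf_x\big(f(x)+\langle-u^*,Ax\rangle c\big)+\inf_u\big(h(u)+\langle u^*,u\rangle c\big)\Big).$$

*Proof.* Apply Theorem 5.2 with $X=X_1\times X_2$, $F(x,u)=f(x)+h(u)$, $g(x,u)=u-Ax$ and $Q=\{0\}$. The dual objective function splits by (L1). $\square$

For $Y=\mathcal F$, the right-hand side is the dual problem of [15].

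**Remark 5.4** The first formula of Theorem 5.2 needs no constraint qualification. With $Q=\{0\}$ and $g(x)=v-x$ it is a biconjugation theorem. For a convex $F$ on a bounded convex subset of an Asplund space,
$$\sup_{k\in U^*}\inf_x\big(F(x)+\langle k,v-x\rangle c\big)=\sup_{L>0}\inf_x\big(F(x)+L\|v-x\|c\big).$$

**Remark 5.5** If $Q=\{0\}$, boundedness can always be arranged by replacing $X$ with $\{x\in X\mid\|g(x)\|\le R\}$. This changes neither $\bar p$ nor the validity of (CQ), although it may change the dual problem.

**Remark 5.6** For $U=\{0\}$, the formula in Corollary 5.3 is just (L1) for convex data. So this axiom is forced to that extent.

Axiom (L2) cannot be omitted. Let $Y$ consist of all functions $y:(0,\infty)\to\overline{\mathbb R}$, with pointwise order and addition, with $(\alpha y)(s):=\alpha\,y(\alpha s)$ for $\alpha>0$, and with $c=1$. All axioms except (L2) hold. For $x\in[-1,1]$, let $F(x)(s)$ be $0$, $-|x|$ or $-1$ according as $s<1$, $s=1$ or $s>1$. Then $F$ is convex. With $g(x)=x$ and $Q=\{0\}$, condition (CQ) holds, but $\bar p(1)=0$ and $\bar d(1)=-1$.

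## 6 Vector optimization problems without boundedness

Löhne and Tammer do not assume boundedness. We first identify an order-theoretic property which makes this possible.

Call $z\in Y$ *compact* if the following holds: whenever a decreasing sequence has infimum at most $z$, then for every $\varepsilon>0$ one of its terms is at most $z+\varepsilon c$.

**Theorem 6.1** *Suppose that every element of the image lattice $Y$ is an infimum of compact elements, each of which is bounded below by some multiple of $c$. Consider a convex problem with $\dim U<\infty$ and $Q=\{0\}$. If $\phi$ is bounded above by a multiple of $c$ near $0$, then $\bar d=\bar p$.*

*Proof.* It suffices to show $\bar p\le z$ for every compact $z\ge\bar d$ that is bounded below by a multiple of $c$. Choose $n,r>0$ with $\phi(v)\le z+nc$ for $\|v\|\le r$. Put $L:=2n/r$ and let $\varepsilon>0$.

For integers $R\ge r$, let $d_R$ be the dual objective function of the problem restricted to the convex set $\{x\in X\mid\|g(x)\|\le R\}$. Then $d_R(k)$ decreases in $R$ and has infimum $d(k)\le z$. So for each $k$ there is an $R$ with $d_R(k)\le z+\varepsilon c$. Moreover,
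$$d_R(k')\le d_R(k)+R\|k'-k\|c .$$
As $K_L$ is norm compact, a single $R$ gives $d_R\le z+2\varepsilon c$ on all of $K_L$.

The restricted problem has the same value function for $\|v\|\le r$. Applying Theorem 4.1, Proposition 2.4 and Lemma 5.1 to it, we get $\bar p\le z+2\varepsilon c$. Now let $\varepsilon\downarrow0$. $\square$

In $\mathcal F$ with $Z=\mathbb R^q$ and $c\in\operatorname{int}C$, the sets $y+C$ are compact, because $y+\varepsilon c-\operatorname{int}C$ is a neighbourhood of $y$. They are bounded below by multiples of $c$, and every member is an infimum of such sets.

The qualification in [15] requires $0$ to lie in the relative interior of $\operatorname{dom}h-A\operatorname{dom}f$. We replace $U$ by the linear hull of this set. Then $\phi$ is bounded above by a multiple of $c$ at the vertices of a simplex around $0$, and by convexity on the whole simplex. Hence Theorem 6.1 contains the strong duality assertion of [15, Theorem 5.2].

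For completions we can say exactly when boundedness is superfluous.

**Theorem 6.2** *Let $Z$ be a Banach space, $C\subsetneq Z$ a closed convex cone, $c\in\operatorname{int}C$, and $\mathcal L$ a completion of $(Z,C)$. The following statements are equivalent.*

(i) *For every Banach space $U$, we have $\bar d=\bar p$ for every $\mathcal L$-valued convex problem satisfying (CQ).*

(ii) *The same holds for $U=Z$ and $Q=\{0\}$.*

(iii) *Every nonempty convex member of $\mathcal L$ is an intersection of closed halfspaces that belong to $\mathcal L$. Here $Z$ counts as the empty intersection.*

*Proof.* Clearly (i) implies (ii).

(ii) $\Rightarrow$ (iii). Let $M\in\mathcal L$ be nonempty and convex. Put $X:=Z$, $F(x):=M+x$ and $g(x):=-x$. Then $\phi(v)=M+v\supseteq M+c$ for small $v$, so (CQ) holds. Therefore $M=\bigcap_{k\in Z^*}d(k)$, where
$$d(k)=\mathrm h(M+N_k),\qquad N_k:=\{x-\langle k,x\rangle c\mid x\in Z\}.$$
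If $\langle k,c\rangle\ne1$, then $N_k=Z$ and $d(k)=Z$. Otherwise $N_k=\ker k$. In this case $d(k)$ is closed, invariant under translations by $\ker k$, and stable under adding nonnegative multiples of $c$. So it is $Z$ or a closed halfspace, and it belongs to $\mathcal L$.

(iii) $\Rightarrow$ (i). This is the scalarization argument of [15]. By (CQ), the set $\bar p=\phi(0)$ is nonempty, and it is convex. Let $H=\{y\mid\langle w,y\rangle\ge t\}\in\mathcal L$ be a halfspace containing it. Since $H+C=H$, we may assume $\langle w,c\rangle=1$.

The function $\varphi(v):=\inf_{y\in\phi(v)}\langle w,y\rangle$ is convex, is bounded above near $0$, and satisfies $\varphi(0)\ge t$. Hence it has a subgradient $k\in U^*$ at $0$. We have $k\in Q^+$, because $\varphi(-u)\le\varphi(0)$ for $u\in Q$. Since $F(x)\subseteq\phi(-g(x))$, every $y\in F(x)$ satisfies
$$\langle w,y\rangle+\langle k,g(x)\rangle\ge t .$$
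As $H\in\mathcal L$, it follows that $d(k)\subseteq H$. Intersecting over all such $H$ gives $\bar d\subseteq\bar p$. $\square$

**Remark 6.3** Under these conditions, the nonempty convex members of $\mathcal L$ are determined by a set of weights $w$, namely the normals of its halfspaces. The lattices $\mathcal F$ and $\mathcal I$ use all weights. This is why they need neither boundedness nor the Asplund property.

At the other extreme, the Dedekind–MacNeille completion of a pointed solid cone in $\mathbb R^q$, $q\ge2$, contains no halfspace. Theorem 5.2 holds in it, but boundedness cannot be dropped. For example, let $C=\mathbb R^2_+$, $X=U=\mathbb R$, $F(x)=(x,-x)+C$, $g(x)=x$ and $Q=\{0\}$. Then $\bar p=C$, while $d(k)=\mathbb R^2$ for every $k$.

## 7 Linear problems and the characterization of Asplund spaces

We now show that the hypothesis on $U$ cannot be weakened, even if more multipliers are allowed.

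Call $T:U\to Y$ *linear* if it is additive and $T(\alpha u)=\alpha T(u)$ for $\alpha\ge0$. For $Q=\{0\}$, the *operator dual* has the value
$$\sup_{T\text{ linear}}\ \inf_{x\in X}\big(F(x)+T(g(x))\big).$$
This value lies between $\bar d$ and $\bar p$.

**Theorem 7.1** *For a Banach space $U$ the following statements are equivalent.*

(i) *$U$ is an Asplund space.*

(ii) *In every image lattice, $\bar d=\bar p$ for every convex problem with bounded $g(X)\subseteq U$ that satisfies (CQ).*

(iii) *In every image lattice, the operator dual has the value $\bar p$ for every such problem with $Q=\{0\}$.*

(iv) *In $\overline L^0$, we have $\bar d=\bar p$ whenever $X=\mathbb B_U$, $g(x)=x$, $Q=\{0\}$, and $F$ is the restriction of a bounded linear operator $U\to L^\infty[0,1]$.*

*Proof.* Theorem 5.2 shows that (i) implies (ii), and (ii) implies (iii) and (iv). Assume now that $U$ is not an Asplund space.

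a) *Failure of (iii).* By Theorem 2.2 (i), there are a nonempty bounded set $\Omega\subseteq U^*$ and $\delta>0$ such that all slices of $\Omega$ have diameter greater than $2\delta$. No such slice lies in a ball of radius $\delta$. Consider the data (6) with $X=\mathbb B_U$. Lemma 4.2 gives
$$d(k)\le(-\delta)c\qquad\text{for all }k\in U^*,\tag{7}$$
whereas $\bar p=F(0)=\theta$. Also $F(x)\le\kappa c$ on $X$, where $\kappa:=\sup_{\omega\in\Omega}\|\omega\|$.

We modify the lattice so that it has no other linear multipliers. Put
$$Y':=\{(s,y)\in\overline{\mathbb R}\times\mathcal M_\Omega\mid y\le tc\text{ for all real }t>s\}.$$
This set is stable under the componentwise operations, infima and suprema. It is therefore an image lattice, with $tc':=(t,tc)$, and the elements $tc'$ are finite.

Suppose that $(s,y)+(s',y')=(0,\theta)$ in $Y'$. Then $s$ is real, $s'=-s$, $y\le sc$ and $y'\le(-s)c$. Hence $\theta\le y+(-s)c$, and so $y=sc$. Since $T(u)+T(-u)=(0,\theta)$, every linear $T:U\to Y'$ has the form $T(u)=\ell(u)c'$ with a linear functional $\ell$.

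The problem with objective $F'(x):=(\kappa,F(x))$, $g(x)=x$ and $Q=\{0\}$ is convex and satisfies (CQ). The second component of its primal value is $\theta$. The second component of the dual objective at $T$ is at most $(-\delta)c$. For continuous $\ell$ this is (7). For discontinuous $\ell$ it follows from $F(x)\le\kappa c$ and $\inf_X\ell=-\infty$. So (iii) fails.

b) *Failure of (iv).* Take $\Lambda$ from Theorem 2.2 (ii). Define $G:U\to L^\infty[0,1]$ by $\int\xi\,Gx=\langle\Lambda\xi,x\rangle$, and put $F:=-G$. Then $\bar p=0$.

Suppose that $\bar d=0$. An essential supremum is attained along a countable subfamily, so $\sup_nd(k_n)=0$ almost everywhere for some sequence $(k_n)$. For $\varepsilon>0$, let $E_n$ be the set on which $n$ is the first index with $d(k_n)>-\varepsilon$. Put $\gamma_\varepsilon:=\sum_n1_{E_n}k_n$. By the symmetry of $\mathbb B_U$, for every $x\in\mathbb B_U$ we have
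$$|\langle\gamma_\varepsilon,x\rangle-Gx|\le\varepsilon\quad\text{almost everywhere}.$$

The functions $\gamma_\varepsilon$ take only countably many values. It follows that $\|\gamma_\varepsilon\|\le\|G\|+\varepsilon$ and $\|\gamma_\varepsilon-\gamma_{\varepsilon'}\|\le\varepsilon+\varepsilon'$ almost everywhere. Thus $\gamma_{1/j}$ converges, uniformly outside a null set, to a bounded strongly measurable function $\gamma$ with $\langle\gamma,x\rangle=Gx$ for each $x$. Then $\Lambda\xi=\int\xi\gamma$, contrary to the choice of $\Lambda$. $\square$

**Remark 7.2** In order complete vector lattices, operator multipliers give strong duality without any geometric assumption on $U$ [22]. By (iii), this does not extend to image lattices. By (iv), deterministic multipliers suffice for all bounded random convex problems satisfying (CQ) exactly when $U$ is an Asplund space. In other spaces a larger class of multipliers is needed, such as the random ones of [4, 5].

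We conclude with an explicit instance.

**Example 7.3** Let $U=\ell_1$, and let $r_1,r_2,\dots$ be the Rademacher functions on $[0,1]$. In $\overline L^0$, minimize $F(x)=-\sum_nx_nr_n$ over $X=\mathbb B_U$ subject to $x=0$. Condition (CQ) holds and $\bar p=0$. For $k\in\ell_\infty$ we have
$$d(k)=-\sup_n|k_n-r_n| .$$
The events $\{|k_n-r_n|\ge1\}$ are independent and have probability at least $1/2$. So $d(k)\le-1$ almost everywhere, and $\bar d=d(0)=-1$. No multiplier improves on the multiplier $0$.

This is the largest gap that Theorem 4.1 permits for $B=\mathbb B_U$ and $K=\mathbb B_{U^*}$, since the choice $k=0$ in Definition 2.3 shows $\rho(B,K)\le1$. By contrast, if the sum defining $F$ is cut off after finitely many terms and $U$ is replaced by the corresponding finite-dimensional space, Theorem 5.2 gives $\bar d=0$.

## References

[1] Blackwell, D.: An analog of the minimax theorem for vector payoffs, *Pacific J. Math.* **6**, (1956), 1–8

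[2] Davis, W. J.; Figiel, T.; Johnson, W. B.; Pełczyński, A.: Factoring weakly compact operators, *J. Funct. Anal.* **17**, (1974), 311–327

[3] Diestel, J.; Uhl, J. J.: *Vector Measures*, American Mathematical Society, Providence, 1977

[4] Drapeau, S.; Jamneshan, A.; Kupper, M.: A Fenchel–Moreau theorem for $\bar L^0$-valued functions, arXiv:1708.03127

[5] Filipović, D.; Kupper, M.; Vogelpoth, N.: Separation and duality in locally $L^0$-convex modules, *J. Funct. Anal.* **256**, (2009), 3996–4029

[6] Fuchssteiner, B.; Lusky, W.: *Convex Cones*, North-Holland, Amsterdam, 1981

[7] Gerth, Chr.; Weidner, P.: Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.* **67**, (1990), 297–320

[8] Hamel, A.: *Variational Principles on Metric and Uniform Spaces*, Habilitation thesis, Martin-Luther-Universität Halle-Wittenberg, 2005

[9] Hamel, A. H.: A duality theory for set-valued functions I: Fenchel conjugation theory, *Set-Valued Var. Anal.* **17**, (2009), 153–182

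[10] Hamel, A. H.; Heyde, F.; Löhne, A.; Rudloff, B.; Schrage, C.: Set optimization – a rather short introduction, arXiv:1404.5928

[11] Hamel, A. H.; Löhne, A.: Lagrange duality in set optimization, *J. Optim. Theory Appl.* **161**, (2014), 368–397

[12] Hamel, A. H.; Schrage, C.: Notes on extended real- and set-valued functions, *J. Convex Anal.* **19**, (2012), 355–384

[13] Hernández, E.; Löhne, A.; Rodríguez-Marín, L.; Tammer, Chr.: Lagrange duality, stability and subdifferentials in vector optimization, arXiv:1211.0419

[14] Löhne, A.: *Vector Optimization with Infimum and Supremum*, Springer, Berlin, 2011

[15] Löhne, A.; Tammer, Chr.: A new approach to duality in vector optimization, *Optimization* **56**, (2007), 221–239 (statement numbers refer to the preprint of November 2005)

[16] Namioka, I.; Phelps, R. R.: Banach spaces which are Asplund spaces, *Duke Math. J.* **42**, (1975), 735–750

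[17] Pallaschke, D.; Rolewicz, S.: *Foundations of Mathematical Optimization*, Kluwer, Dordrecht, 1997

[18] Phelps, R. R.: *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Mathematics 1364, Springer, Berlin, 1993

[19] Schrage, C.: Conjugate duality of set-valued functions, arXiv:1012.4357

[20] Stegall, C.: The Radon–Nikodým property in conjugate Banach spaces II, *Trans. Amer. Math. Soc.* **264**, (1981), 507–519

[21] Tanino, T.: Conjugate duality in vector optimization, *J. Math. Anal. Appl.* **167**, (1992), 84–97

[22] Zowe, J.: A duality theorem for a convex programming problem in order complete vector lattices, *J. Math. Anal. Appl.* **50**, (1975), 273–287
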